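\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{algorithm, algorithmic}
\usepackage{amsthm, amsmath, amssymb, mathtools}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\bA{\mathbb{A}}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\bG{\mathbb{G}}
\def\bR{\mathbb{R}}
\def\bX{\mathbb{X}}
\def\bZ{\mathbb{Z}}
\def\eps{\varepsilon}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\avar}{AV@R}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{When Risk Averse Reinforcement Learning\\ Must Be Distributional}
\author{Claude}
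\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a critic must be distributional in order to solve a risk averse Markov decision process with nested Kusuoka-type risk mappings and randomized actions. For every Lipschitz law-invariant coherent risk measure there are only two possibilities. Either one number per state-action pair yields an optimal policy, or no finite number does. In the second case, every method that stores a fixed number of continuous statistics per pair loses almost the entire cost range on some problem with a long horizon. The dividing property is quasiconcavity under mixtures. For finite Kusuoka sets of finitely supported measures, the first case consists exactly of the spectral risk measures, and in the second case the number of statistics needed for loss $\eta$ at effective horizon $H$ is $\Theta(H^{1/4}\eta^{-1/2})$. This rate is attained by storing the stop-loss transform at adaptively placed knots. Finally, for one explicit risk measure, a method that sees only values and derivatives of the $Q$-function needs exponentially many queries in the number of actions, whereas polynomially many values of the stop-loss transform suffice.
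\end{abstract}

\section{Introduction}
A risk averse Markov decision process (MDP) scores a stream of costs by a risk measure in place of an expectation. Composing one-step risk mappings, as proposed by Ruszczy\'nski \cite{Rus}, keeps the criterion time consistent and leads to a dynamic programming principle (DPP). If the risk mapping also acts on the randomness of the action, a randomized policy can be strictly better than all deterministic ones. \c{C}avu\c{s} and Ruszczy\'nski \cite{CR} observed this and asked in which cases deterministic policies suffice. Cheng and Jaimungal \cite{CJ} developed the DPP for general law-invariant mappings and gave a sufficient condition. For static problems, Delage, Kuhn and Wiesemann \cite{DKW} identified quasiconcavity under mixtures as the property that makes randomization useless.

Our starting point is the learning method of Cheng, Jaimungal and Martin \cite{CJM}. They note that the risk of a randomized action need not be the average of the risks of its components, and argue informally that learning a $Q$-function on the simplex of action kernels suffers from the curse of dimensionality. They therefore learn, for each state-action pair, the whole stop-loss transform of the cost-to-go, which they call the $g$-value, and they prove that this is sufficient.

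However, that argument leaves open whether a distribution is needed. For $\avar$ the risk of a mixture is also nonlinear, yet one number per action is enough. When the risk measure is the larger of two spectral risk measures, one may hope that a few well-chosen quantiles and tail averages will do. We show that they never do, and we find how much has to be stored.
\begin{itemize}
\item Theorem \ref{thm:dich} is a dichotomy covering every risk measure admitted in \cite{CJM}. If the risk measure is quasiconcave under mixtures, one number per state-action pair is enough. Otherwise no fixed number of statistics gives any nontrivial guarantee uniformly in the horizon.
\item Theorem \ref{thm:rate} gives the optimal number of statistics, $\Theta(H^{1/4}\eta^{-1/2})$, for every non-spectral risk measure in the class used by the algorithm of \cite{CJM}. For the uniform grid used there, the usual contraction argument asks for order $H/\eta$ knots.
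\item Theorem \ref{thm:query} proves the curse of dimensionality anticipated in \cite{CJM}, for all adaptive algorithms that work with $Q$-values.
\end{itemize}

These results bear on the wider question of what distributional reinforcement learning \cite{BDM} is needed for. In the risk neutral setting it often coincides with expectation-based learning \cite{Lyle}, although it can improve statistical rates \cite{Wang}. Marthe, Garivier and Vernade \cite{Marthe} show that it does not enlarge the class of continuous static criteria that dynamic programming can optimize. After state augmentation, \cite{Pires} finds a finite horizon criterion that distributional dynamic programming optimizes and the classical kind does not. For policy evaluation, \cite{Rowland} classifies the finite families of expected-value statistics that are exactly Bellman closed, and \cite{Rowland,Marthe,Closed} bound the errors of categorical, quantile or moment representations. One-step distributional critics with risk neutral control are studied in \cite{Achab}. We know of no earlier lower bound on the loss in control that holds against all critics of a given dimension.

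Several of our tools are classical. Measuring a representation by its number of continuous parameters, and bounding that number with the Borsuk--Ulam theorem, follows \cite{DHM}. Convex functions are known to admit interpolants with $d$ free knots and error $O(d^{-2})$ (cf.\ \cite{Rote}). Our control of the horizon is a variant of the total variance argument (cf.\ \cite{AMK}).

\section{Preliminaries}

\subsection{Markov decision process}
An MDP consists of a finite state space $\bX$, a finite action space $\bA$, transition probabilities $T^k_{ij}$ and a latent cost $C:\bX\times\bA\times\bX\to[0,1]$. The discount factor is $\gamma\in(0,1)$, and $H:=(1-\gamma)^{-1}$ is the effective horizon. We write $\cP(E)$ for the probability measures on $E$, with the weak topology. A policy is a map $\pi:\bX\to\cP(\bA)$. We multiply all values by $1-\gamma$, so that they lie in $[0,1]$. Throughout, $\bA$ is any set with $|\bA|\ge3$, and no constant depends on it.

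\subsection{Risk averse dynamic programming}
Let $P$ be a law on $\bR$ with finite mean. Its stop-loss transform and its upper quantile function are
\[
g_P(q):=\int(z-q)_+\,P(\dif z),\qquad q_P(u):=\inf\{q:P((q,\infty))\le u\}.
\]
For $\xi\in(0,1]$ we have (cf.\ \cite{RU})
\begin{equation}\label{eq:avar}
\avar_\xi(P):=\inf_{q\in\bR}\big\{q+\xi^{-1}g_P(q)\big\}=\xi^{-1}\int_0^\xi q_P(u)\,\dif u .
\end{equation}
The infimum is attained at $q_P(\xi)$ if $\xi<1$, and at any lower bound of the support if $\xi=1$. Given a nonempty set $\cM$ of probability measures on $(0,1]$, put
\[
\rho_\mu(P):=\int\avar_\xi(P)\,\mu(\dif\xi),\qquad \rho(P):=\sup_{\mu\in\cM}\rho_\mu(P).
\]
This is the Kusuoka form of a law-invariant coherent risk measure \cite{Kus}, and each $\rho_\mu$ is called spectral. We also write $\rho(Z)$ when $Z$ has law $P$. The following Lipschitz condition is always in force.

\begin{assumption}\label{ass}
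$L:=\sup_{\mu\in\cM}\int\xi^{-1}\mu(\dif\xi)<\infty$.
\end{assumption}
In \cite{CJM} no $\mu\in\cM$ charges $[0,b]$, which gives $L\le1/b$. Three properties follow directly from \eqref{eq:avar}. Here $W_1$ is the Wasserstein distance.
\begin{itemize}
\item[(R1)] $\rho(aZ+c)=a\rho(Z)+c$ for $a\ge0$, and $\rho(P)\le\rho(P')$ whenever $g_P\le g_{P'}$.
\item[(R2)] Each $\rho_\mu$ is concave under mixtures of laws.
\item[(R3)] $|\rho_\mu(P)-\rho_\mu(P')|\le L\|g_P-g_{P'}\|_\infty\le L\,W_1(P,P')$ for $\mu\in\cM$, and the same holds for $\rho$.
\end{itemize}

A \emph{one-step problem} is a finite list of laws $(P_k)_k$. For a probability vector $\lambda$ we set
\[
Q(\lambda):=\rho\Big(\sum_k\lambda_kP_k\Big),\qquad V\big((P_k)_k\big):=\min_\lambda Q(\lambda),
\]
and call $Q(\lambda)-V((P_k)_k)$ the \emph{regret} of $\lambda$. We say that $\rho$ is \emph{quasiconcave} if $V(P,R)=\min\{\rho(P),\rho(R)\}$ for all compactly supported $P,R$.

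For $v:\bX\to\bR$, let $P^v_{ik}$ be the law of $(1-\gamma)C(i,k,J)+\gamma v(J)$ with $J\sim T^k_{i\cdot}$. The Bellman operators
\[
S^\pi v(i):=\rho\Big(\sum_k\pi_k(i)P^v_{ik}\Big),\qquad Sv(i):=V\big((P^v_{ik})_{k\in\bA}\big)
\]
are monotone, and adding a constant $c$ to $v$ adds $\gamma c$ to their output. Hence they are $\gamma$-contractions. Their fixed points $v^\pi$ and $v^*$ are the nested risk of $\pi$ and the optimal nested risk \cite{CJ,CJM}. The \emph{loss} of $\pi$ is $\max_i(v^\pi(i)-v^*(i))$. It is never larger than $1$.

\section{Necessity of the distributional method}
We first define critics of finite size, then state the results, and finally describe a critic of optimal size.

\subsection{Critics}
\begin{definition}\label{def:method}
A \emph{method of size $d\ge1$} consists of a continuous map $\Phi:\cP([0,1])\to\bR^d$, called the critic, and two arbitrary maps $\mathsf v:(\bR^d)^\bA\to[0,1]$ and $\mathsf p:(\bR^d)^\bA\to\cP(\bA)$. A \emph{solution} of the method on an MDP is a pair $(v,\pi)$ such that
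\begin{equation}\label{eq:sol}
v(i)=\mathsf v\big((\Phi(P^v_{ik}))_{k\in\bA}\big),\qquad \pi(i)=\mathsf p\big((\Phi(P^v_{ik}))_{k\in\bA}\big),\qquad i\in\bX.
\end{equation}
The method is \emph{$\eta$-optimal} if, on every MDP with action space $\bA$ and discount factor $\gamma$, it has a solution and the policy of every solution has loss at most $\eta$. We write $d^*(\gamma,\eta)$ for the least size of an $\eta$-optimal method.
\end{definition}

The three maps may be tailored to $\rho$, $\gamma$ and $\eta$, and they are given exact laws and unlimited computation. A table of $Q$-values is the case $\Phi=\rho$. A table of $g$-values on a grid is the case $\Phi(P)=(g_P(q_1),\dots,g_P(q_d))$. Moments, tail averages, expectiles and categorical probabilities are further examples. Some regularity of $\Phi$ has to be imposed, since one real number can encode a whole law.

\subsection{Theoretical foundation}
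All proofs are given in the appendices.

\begin{theorem}\label{thm:dich}
Under Assumption \ref{ass}, the following dichotomy holds.
\begin{itemize}
\item[(i)] If $\rho$ is quasiconcave, then for every $\gamma$ there is a $0$-optimal method of size one whose policies are deterministic.
\item[(ii)] If $\rho$ is not quasiconcave, then
\[
\lim_{\eta\downarrow0}d^*(\gamma,\eta)=\infty\quad\text{for every }\gamma\in(0,1),\qquad
\lim_{\gamma\uparrow1}d^*(\gamma,\eta)=\infty\quad\text{for every }\eta\in(0,1).
\]
Moreover, for every $\eta<1$ and all $\gamma$ close enough to $1$, there is an MDP in which every deterministic policy has loss greater than $\eta$.
\end{itemize}
\end{theorem}

Part (i) is elementary and is the dynamic counterpart of an observation in \cite{DKW}. The substance is in part (ii). If randomization helps in a single one-step problem, by however little, then no critic of fixed size can guarantee even the loss $0.99$ at all horizons.

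\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] For all $\gamma,\eta\in(0,1)$,
\[
d^*(\gamma,\eta)\le76\,(LH)^{1/4}\eta^{-1/2}.
\]
\item[(ii)] Let $\cM$ be a finite set of finitely supported measures. If $\rho=\rho_\mu$ for some $\mu\in\cM$, then $\rho$ is quasiconcave and $d^*\equiv1$. Otherwise $\rho$ is not quasiconcave, and there is $c_\cM>0$ such that for all $\gamma\in(0,1)$ and $\eta\in(0,\frac1{32})$,
\[
d^*(\gamma,\eta)\ge c_\cM\,\gamma\,H^{1/4}\eta^{-1/2}.
\]
\end{itemize}
\end{theorem}

The lower bounds reach beyond Definition \ref{def:method}. The hard MDPs are acyclic apart from absorbing states, and the proofs use only two facts about a method. Once the model downstream of $i$ is fixed, the summary of $(i,k)$ is a continuous function of $T^k_{i\cdot}$, and $\pi(i)$ is determined by the summaries at $i$. Thus they also cover critics that vary with the state, and categorical or moment representations of the full return. By Lemma \ref{lem:confuse} they cover discontinuous summaries of $d$ bits as well.

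They do require each action to be summarized without looking at its competitors. The next theorem treats two adaptive alternatives. One is to search the simplex by evaluating $Q$, as policy search with a scalar critic does. A \emph{$Q$-query} at $\lambda$ returns the germ of $Q$ at $\lambda$, and so its value and all its directional derivatives. The other is to let the summaries of different actions respond to each other. Define
\begin{equation}\label{eq:Mcirc}
\cM^\circ:=\{\delta_{1/2}\}\cup\Big\{\kappa_\xi\delta_\xi+(1-\kappa_\xi)\delta_1:\ \xi\in\big[\tfrac1{12},\tfrac16\big]\Big\},\qquad\kappa_\xi:=\frac9{19-16\xi}.
\end{equation}
This is a set of discrete measures supported away from $0$, as required in \cite{CJM}.

\begin{theorem}\label{thm:query}
Let $\cM=\cM^\circ$, and consider one-step problems with laws on $[0,1]$.
\begin{itemize}
\item[(i)] There is an absolute constant $c>0$ with the following property. Suppose a randomized algorithm makes at most $K$ adaptive $Q$-queries and, on every problem, attains regret at most $c|\bA|^{-3}$ with probability at least $1/2$. Then $K\ge\frac14e^{|\bA|/32}-1$. In contrast, $O(|\bA|^4)$ values $g_{P_k}(q)$ always suffice for this regret.
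\item[(ii)] Let one party know $P_1$, another know $P_2$, and both know $P_3$. Any randomized interactive protocol that, on every such problem, attains regret at most $\eps$ with probability at least $2/3$ exchanges $\Omega(\eps^{-1/2})$ bits as $\eps\downarrow0$.
\end{itemize}
\end{theorem}

All three theorems concern information. We make no claim about the time needed to minimize over $\lambda$.

\subsection{Implementation}\label{sec:impl}
The method behind Theorem \ref{thm:rate}(i) stores $g$-values at knots that depend on the law. The accuracy required at a point $q$ is relaxed when the law is widely spread above $q$. This is affordable because the total variance accumulated along a trajectory is bounded.

Put $s:=(LH)^{-1/2}$ and $K:=\lfloor38(\eta s)^{-1/2}\rfloor$. For $Z\sim P\in\cP([0,1])$ and $a<a'$ let
\[
D_P(q):=\min_{x\in[0,1]}\bE\big[\min\{|Z-x|,(Z-q)_+\}^2\big],\qquad
e_P(a,a'):=\frac{\bE[(Z-a)_+(a'-Z)_+]}{a'-a},
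\]
with $e_P(a,a):=0$. Starting from $q_0:=1$, define
\begin{equation}\label{eq:knots}
q_{j+1}:=\min\Big\{a\in[0,q_j]:\ e_P(a,q_j)\le\frac\eta4\big(s^2+D_P(q_j)\big)\Big\},\qquad
\Phi(P):=\big(q_j,g_P(q_j)\big)_{j=1}^K .
\end{equation}
Lemma \ref{lem:knots} shows that $q_K=0$. Let $\hat P$ be obtained by splitting each point of $[0,1]$ between its two neighbouring knots so as to preserve the mean. On $[0,1]$, the function $g_{\hat P}$ is the linear interpolant of $g_P$, so $\Phi(P)$ determines $\hat P$. Let $\mathsf v$ return $V((\hat P_k)_k)$ and let $\mathsf p$ return a minimizing $\lambda$; off the range of $\Phi$ they are defined arbitrarily.

The operator $\hat Sv(i):=V((\hat P^v_{ik})_k)$ need not be a contraction, so Algorithm \ref{algo} accepts only decreasing updates. We show in Appendix \ref{app:rate} that its policy has loss at most $\eta+\frac32\gamma^n$ after $n$ rounds.

\begin{algorithm}
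\caption{$g$-value iteration with adaptive knots}\label{algo}
\begin{algorithmic}[1]
\STATE Set $v_0\equiv1$ and choose any policy $\pi_0$
\FOR{$n=0,1,\dots$ and each $i\in\bX$}
\STATE Compute $\Phi(P^{v_n}_{ik})$ for $k\in\bA$ by \eqref{eq:knots}, and from these $\hat Sv_n(i)$ and a minimizer $\lambda$
\STATE If $\hat Sv_n(i)<v_n(i)$, set $v_{n+1}(i)=\hat Sv_n(i)$ and $\pi_{n+1}(i)=\lambda$
\STATE Otherwise set $v_{n+1}(i)=v_n(i)$ and $\pi_{n+1}(i)=\pi_n(i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With data, one replaces the expectations in \eqref{eq:knots} by averages over the observed transitions. This runs the algorithm on the empirical model $\hat T$. By (R3) and contraction, the value of any policy differs between the two models by at most $\frac12LH\max_{i,k}\|\hat T^k_{i\cdot}-T^k_{i\cdot}\|_1$. The loss therefore increases by at most twice this amount.

\section{Examples}
\emph{Two spectral risk measures.} The motivating example of \cite{CJ} is $\rho=\max\{0.8\,\bE+0.2\avar_{0.1},\ \avar_{0.5}\}$. The two terms equal $0.28$ and $0.2$ on the Bernoulli law with mean $0.1$. They equal $0.6$ and $1$ on the Bernoulli law with mean $0.5$. Neither dominates, so $d^*(\gamma,\eta)\asymp H^{1/4}\eta^{-1/2}$ for $\gamma\ge\frac12$ and $\eta<\frac1{32}$. Each term alone has $d^*\equiv1$.

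\emph{Mean--semideviation.} For $\kappa\in(0,1]$, the risk measure $\rho(Z)=\bE Z+\kappa\bE(Z-\bE Z)_+$ corresponds to $\cM=\{\kappa\xi\delta_\xi+(1-\kappa\xi)\delta_1:\xi\in(0,1]\}$, so $L\le2$. Put $m=3\kappa/8$. The laws $\frac34\delta_1+\frac14\delta_{-3}$ and $\frac14\delta_{m+3/2}+\frac34\delta_{m-1/2}$ both have risk $3\kappa/4$, and their even mixture has risk $3\kappa/4-3\kappa^2/64$. Hence Theorem \ref{thm:dich}(ii) applies for arbitrarily small $\kappa$. For risk measures such as this one, which are outside the class of Theorem \ref{thm:rate}(ii), we do not determine the exact growth of $d^*$.

\emph{Expectiles.} An expectile at a level in $(\frac12,1)$ is a Lipschitz coherent risk measure that is not spectral. Its superlevel sets are half-spaces of laws, so it is quasiconcave and $d^*\equiv1$. The finiteness of $\cM$ in Theorem \ref{thm:rate}(ii) therefore cannot be dropped.

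\appendices

\section{Proof of Theorem \ref{thm:dich}}
We first reduce all lower bounds on $d^*$ to a property of one-step problems. An \emph{$(n,\eps)$-separated family} is a map $x\mapsto P_x$ from $[-1,1]^n$ to $\cP([0,1])$, continuous in total variation, such that whenever $\|x-x'\|_\infty=2$ there is $R\in\cP([0,1])$ with
\[
|V(P_x,R)-V(P_{x'},R)|\ge\eps .
\]
Write $\bG_m:=\{0,\frac1m,\dots,1\}$. By (R2), if a randomized action in the problem $(P,R,\delta_t)$ gives weight $w$ to $\delta_t$, then
\begin{equation}\label{eq:safe}
Q(\lambda)\ge wt+(1-w)V(P,R).
\end{equation}

\begin{lemma}\label{lem:confuse}
Suppose a $(d+1,\eps)$-separated family exists, and let $m\ge4/\eps$. Let $\Psi:\cP(\bG_m)\to\bR^d$ either be continuous or take at most $2^d$ values. Then for every map $\mathsf p$ there are laws $(P_k)_{k\in\bA}$ on $\bG_m$ for which $\mathsf p((\Psi(P_k))_k)$ has regret at least $\eps/8$.
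\end{lemma}
\begin{proof}
Let a bar denote rounding up to $\bG_m$. Rounding commutes with mixing, and it increases every risk by an amount in $[0,1/m]$. There are $x,x'$ with $\|x-x'\|_\infty=2$ and $\Psi(\bar P_x)=\Psi(\bar P_{x'})$. For continuous $\Psi$ this is the Borsuk--Ulam theorem on the boundary of $[-1,1]^{d+1}$. In the other case it is the pigeonhole principle on the vertices.

Take the corresponding $R$, and let $V_-\le V_+$ be the two numbers $V(\bar P_x,\bar R)$ and $V(\bar P_{x'},\bar R)$. They differ by at least $\eps-1/m$. A point $t\in\bG_m$ nearest to their midpoint thus satisfies $V_-+\eps/4\le t\le V_+-\eps/4$.

Consider the two problems whose first law is $\bar P_x$ or $\bar P_{x'}$, whose second law is $\bar R$, and whose remaining laws are $\delta_t$. The map $\mathsf p$ returns the same $\lambda$ for both. Let $w$ be its total weight on the copies of $\delta_t$. By \eqref{eq:safe}, the regret is at least $w(t-V_-)$ in one problem and at least $(1-w)(V_+-t)$ in the other. One of these is at least $\eps/8$.
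\end{proof}

We next chain one-step problems into an MDP, which we call a \emph{ladder}. Fix integers $m,\ell\ge1$ and a point $y_0\in[0,1]$. Put $h:=1/(4\sqrt H)$ and $Y:=[0,1]\cap(y_0+\frac hm\bZ)$.
\begin{itemize}
\item There is a state $(t,y)$ for each $0\le t\le\ell$ and each label $y\in Y$. Its cost is $y$. It is absorbing if $t=0$ or $y\notin[h,1-h]$.
\item Each non-absorbing $(t,y)$ has its own two \emph{decision states} $i_+$ and $i_-$, also of cost $y$. Each decision state $i$ carries a one-step problem $(P^i_k)_k$ on $\bG_m$, which we are free to choose. Action $k$ draws $z\sim P^i_k$. It then leads from $i_+$ to $(t-1,y+hz)$, and from $i_-$ to $(t-1,y-h+hz)$.
\item Let $y_i$ be the least risk of the next label that a randomized action attains at $i$. Then $y_{i_-}\le y\le y_{i_+}$. By (R3) and the intermediate value theorem, there is a random element $I$ of $\{i_-,i_+\}$ with $\rho(y_I)=y$. Every action at $(t,y)$ leads to $I$.
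\end{itemize}
Induction on $t$ and (R1) give $v^*(i)=(1-\gamma)y+\gamma y_i$ and $v^*(t,y)=y$, whichever problems are chosen.

\begin{lemma}\label{lem:ladder}
Suppose that $\pi(i)$ has regret at least $\eps$ in the problem $(P^i_k)_k$, for every decision state $i$ of a ladder. Put $\beta:=\gamma^2\eps\sqrt H$.
\begin{itemize}
\item[(i)] If $y_0=\frac12$, the loss of $\pi$ is at least $\min\{\beta,1\}/32-\gamma^{2\ell}$.
\item[(ii)] For each $\zeta\in(0,\frac14)$ there is $\beta_0(\zeta)$ such that, if $\beta\ge\beta_0(\zeta)$ and $y_0=2\zeta$, the loss of $\pi$ is at least $1-4\zeta-\gamma^{2\ell}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\phi\in C^2([0,1])$ be increasing, with $\phi(y)\le y$ for $y\notin[h,1-h]$, and with
\begin{equation}\label{eq:barrier}
2(\phi(y)-y)_++\tfrac1{32}\|\phi''\|_\infty\le\tfrac14\beta\phi'(y),\qquad y\in[0,1].
\end{equation}
We claim that $v^\pi(t,y)\ge\phi(y)-\gamma^{2t}$. An absorbing state has value $y$, and $\phi\le\phi(1)\le1$, so the claim holds there.

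For the other states we use induction on $t$. Let $i$ be a decision state of $(t,y)$. Under $\pi$, the next label $Y'$ satisfies $|Y'-y|\le h$ and $\rho(Y')\ge y_i+\eps h$. Taylor's formula and (R1) yield
\[
v^\pi(i)\ge(1-\gamma)y+\gamma\Big(\phi(y)+\phi'(y)(y_i-y+\eps h)-\tfrac12\|\phi''\|_\infty h^2-\gamma^{2t-2}\Big).
\]
Since $\rho(y_I)=y$, a second use of (R1) gives
\[
v^\pi(t,y)-\phi(y)+\gamma^{2t}\ge-(1-\gamma^2)(\phi(y)-y)+\gamma^2\phi'(y)\eps h-\tfrac12\|\phi''\|_\infty h^2 .
\]
We have $H(1-\gamma^2)\le2$, $H\gamma^2\eps h=\beta/4$ and $Hh^2=1/16$. So the right side is nonnegative by \eqref{eq:barrier}, and the claim follows. The loss is therefore at least $\phi(y_0)-y_0-\gamma^{2\ell}$.

For (i), take $\phi(y)=y+\alpha(y-\frac14)(\frac34-y)$ with $\alpha=\frac12\min\{\beta,1\}$. The boundary condition holds because $h\le\frac14$. The left side of \eqref{eq:barrier} is at most $3\alpha/16$ and the right side is at least $\beta/8$. Finally $\phi(\frac12)-\frac12=\alpha/16$.

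For (ii), take $\phi(y)=(1-\zeta)(1-\zeta^{(y-\zeta)/\zeta})$. Then $\phi(y)\le y$ outside $[\zeta,1-\zeta]$, and $\phi'$ is bounded away from zero. Also $h\le1/(4\beta)$, since $\eps\le1$. Both requirements on $\phi$ thus hold once $\beta$ is large in terms of $\zeta$. Finally $\phi(2\zeta)-2\zeta\ge1-4\zeta$.
\end{proof}

\begin{lemma}\label{lem:link}
Suppose that a $(d+1,\eps)$-separated family and an $\eta$-optimal method of size $d$ both exist. Put $\beta:=\gamma^2\eps\sqrt H/8$. Then $\eta\ge\min\{\beta,1\}/32$. If $\beta\ge\beta_0(\zeta)$, then also $\eta\ge1-4\zeta$.
\end{lemma}
\begin{proof}
Take $m\ge4/\eps$. We build a ladder and a solution together, in increasing order of $t$. At an absorbing state of cost $y$, use a solution of the method on the one-state MDP of cost $y$.

Suppose that $v$ has been defined on the states $(t-1,\cdot)$, and let $i$ be a decision state of some $(t,y)$. Then $\Phi(P^v_{ik})=\Psi(P^i_k)$ for a continuous map $\Psi$ that does not depend on the problem placed at $i$. Choose that problem by Lemma \ref{lem:confuse}, and define $v(i)$ and $\pi(i)$ by \eqref{eq:sol}. When this has been done for $i_+$ and $i_-$, choose the law of $I$ and use \eqref{eq:sol} at $(t,y)$.

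We obtain a solution whose policy has regret at least $\eps/8$ at every decision state. Apply Lemma \ref{lem:ladder} and let $\ell\to\infty$.
\end{proof}

It remains to produce separated families of every dimension. The idea is that, at an interior optimum, the gradients of $V$ in its two arguments are proportional. If we translate one argument and keep the other fixed, the next lemma prevents both families of gradients from having low rank.

\begin{lemma}\label{lem:shift}
For $r=1,\dots,n^2$, let $a^r=(a^r_l)_{l\in\bZ}$ be a bounded, nondecreasing, nonconstant sequence. Then either the sequences $a^r$, or the shifted sequences $(a^r_{l+r})_{l\in\bZ}$, span a space of dimension at least $n$.
\end{lemma}
\begin{proof}
The increments of $a^r$ are nonnegative and summable. Hence $F_r(z):=\sum_l(a^r_l-a^r_{l-1})z^l$ is continuous on the unit circle, and $F_r(1)>0$. The same transform of the shifted sequence is $z^{-r}F_r(z)$.

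Identify two functions on the circle if they agree off a finite set. They then form a vector space over the field $\bC(z)$ of rational functions. Each $F_r$ is a nonzero vector, since it does not vanish near $1$. The field is infinite, so there is a $\bC(z)$-linear functional $\Lambda$ on the span of the $F_r$ with $\Lambda F_r\ne0$ for all $r$.

Let $k_r$ be the degree of $\Lambda F_r$, that is, the degree of its numerator minus that of its denominator. Then $\Lambda(z^{-r}F_r)$ has degree $k_r-r$. The $n^2$ pairs $(k_r,k_r-r)$ are distinct, so one of the two coordinates takes at least $n$ values. Rational functions of distinct degrees are linearly independent over $\bC$. They are linear images of the corresponding sequences, so those sequences are linearly independent too.
\end{proof}

\begin{lemma}\label{lem:general}
If $\rho$ is not quasiconcave, then for every $n$ there is an $(n,\eps)$-separated family for some $\eps>0$.
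\end{lemma}
\begin{proof}
\emph{Step 1: a generic pair of laws on $\bZ$.}
Let $\Gamma(P,R):=\min\{\rho(P),\rho(R)\}-V(P,R)$, and let $\tau$ denote translation by $1$. The function $\Gamma$ is positive at some pair. It is $W_1$-Lipschitz, and dilating both laws multiplies it by the dilation factor. Dilate the pair by a large factor, round to integers, and mix in a little of a two-sided geometric law. This gives laws $P^0,R^0$ on $\bZ$, with finite means and positive mass at every integer, such that
\[
\Gamma(P^0,\tau^rR^0)>0,\qquad r=1,\dots,n^2 .
\]

Let $\nu_l:=\delta_{l+1}-\delta_l$. Put $P=P^0+\sum_l\alpha_l\nu_l$ and $R=R^0+\sum_l\alpha'_l\nu_l$, where the coefficients are independent and uniform on intervals around $0$. Choose the lengths of these intervals summable, and so small that $(P,R)$ always has the properties just listed for $(P^0,R^0)$.

By (R3), $V(P,\tau^rR)$ is an $\ell^1$-Lipschitz function of the coefficients. By the theorems of Rademacher and Fubini, almost surely each of these $n^2$ functions is differentiable with respect to every finite set of coefficients. Almost surely, too, the mean of $P$ differs from that of each $\tau^rR$. Fix such a pair $(P,R)$.

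\emph{Step 2: the gradients.}
Let $a^r_l$ and $b^r_l$ be the derivatives of $V$ at $(P,\tau^rR)$ in the direction $\nu_l$, taken in the first and the second argument respectively. They are bounded by $L$.

Let $P',R'$ be any laws on $\bZ$ with finite means. Then $P'-P=\sum_lc_l\nu_l$ and $R'-\tau^rR=\sum_lc'_l\nu_l$. The coefficients are differences of survival functions, so they are summable. We have
\begin{equation}\label{eq:gateaux}
\frac{\dif}{\dif t}\Big|_{t=0+}V\big((1-t)P+tP',\ (1-t)\tau^rR+tR'\big)=\sum_l(a^r_lc_l+b^r_lc'_l).
\end{equation}
Indeed, truncating both series to $|l|\le N$ still gives laws for small $t$, because all atoms are positive. The truncation changes $V$ by at most $Lt\sum_{|l|>N}(|c_l|+|c'_l|)$. Letting $t\downarrow0$ and then $N\to\infty$ proves \eqref{eq:gateaux}.

Let $wP+(1-w)\tau^rR$ be an optimal mixture. Since $\Gamma(P,\tau^rR)>0$, we have $0<w<1$. We record three facts.
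\begin{itemize}
\item[(a)] \emph{$a^r$ is nondecreasing.} Adding a positive multiple of $\nu_l-\nu_{l-1}=\delta_{l+1}-2\delta_l+\delta_{l-1}$ to $P$ can only increase $g_P$, so (R1) applies.
\item[(b)] \emph{$wb^r=(1-w)a^r$.} The $w$-mixture of $P+t(1-w)\nu_l$ and $\tau^rR-tw\nu_l$ does not depend on $t$. So the value $V$ of this pair has a local maximum at $t=0$, where its derivative must vanish.
\item[(c)] \emph{$a^r$ is not constant.} First take $(P',R')=(\tau P,\tau^{r+1}R)$ in \eqref{eq:gateaux}. This adds an independent Bernoulli variable of mean $t$ to every mixture. By Jensen's inequality and (R1), each risk grows by at least $t$. The derivative is thus at least $1$, and (b) gives $a^r\ne0$. Next take $P'=R'=\tau^rR$. The segment of mixtures shrinks but retains the optimal mixture for small $t$, so the derivative is $0$. If $a^r$ were constant, this derivative would be that nonzero constant times the difference between the means of $\tau^rR$ and $P$, which is not zero.
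\end{itemize}

\emph{Step 3: the family.}
By (a) and (c), Lemma \ref{lem:shift} applies. The sequence $a^r$ is the gradient of $V(\cdot,\tau^rR)$ at $P$. Moreover $V(R',\tau^{-r}P)=V(P,\tau^rR')-r$ for every $R'$. By (b), the shifted sequence $(a^r_{l+r})_l$ is therefore a positive multiple of the gradient of $V(\cdot,\tau^{-r}P)$ at $R$.

In either case of Lemma \ref{lem:shift}, we obtain $M\in\{P,R\}$ and laws $R_1,\dots,R_n$ such that the gradients of the functions $V(\cdot,R_j)$ at $M$ are linearly independent. Choose finite linear combinations $\theta_1,\dots,\theta_n$ of the $\nu_l$ that are dual to these gradients. Put $P_x:=M+t\sum_jx_j\theta_j$. As $t\downarrow0$, these are laws, and uniformly in $x\in[-1,1]^n$,
\[
V(P_x,R_j)=V(M,R_j)+tx_j+o(t).
\]
Fix $t$ so small that $|x_j-x'_j|=2$ implies $|V(P_x,R_j)-V(P_{x'},R_j)|\ge t$. By (R3), clipping all the laws to a large interval $[-N,N]$ changes each of these values by at most $t/4$. Mapping that interval affinely onto $[0,1]$ gives an $(n,t/(4N))$-separated family.
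\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(i) By induction on the number of laws, $V((P_k)_k)=\min_k\rho(P_k)$. Take $\Phi=\rho$, which is continuous by (R3). Let $\mathsf v$ be the minimum and let $\mathsf p$ select a minimizing action. Then \eqref{eq:sol} reads $v=Sv=S^\pi v$, so $v^\pi=v=v^*$.

(ii) Fix $d$. Lemma \ref{lem:general} provides a $(d+1,\eps)$-separated family, with $\eps$ independent of $\gamma$ and $\eta$. A method of smaller size can be padded to size $d$. For fixed $\gamma$, the first bound in Lemma \ref{lem:link} shows that $d^*(\gamma,\eta)>d$ for all small $\eta$. For fixed $\eta<1$, choose $\zeta$ with $1-4\zeta>\eta$. Since $\beta\to\infty$ as $\gamma\uparrow1$, the second bound shows that $d^*(\gamma,\eta)>d$ for all $\gamma$ close to $1$.

For the last assertion, rescale and round a pair with $\Gamma>0$ to obtain laws $P,R$ on some $\bG_m$ with $\Gamma(P,R)>0$. Place the problem $(P,R,\dots,R)$ at every decision state of a ladder. Every deterministic action has regret at least $\Gamma(P,R)$, so Lemma \ref{lem:ladder}(ii) applies, with $\ell$ large.
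\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
The first two lemmas use the notation of Section \ref{sec:impl}.

\begin{lemma}\label{lem:knots}
The critic \eqref{eq:knots} is continuous. For every $P\in\cP([0,1])$ we have $q_K=0$ and
\begin{equation}\label{eq:sandwich}
g_P(q)\le g_{\hat P}(q)\le g_P(q)+\frac\eta4\big(s^2+D_P(q)\big),\qquad q\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
The functions $D_P(q)$ and $e_P(a,a')$ are jointly continuous in all their arguments, including $P$. The function $e_P(\cdot,a')$ is nonincreasing, and strictly decreasing where it is positive. The threshold in \eqref{eq:knots} is positive. So $e_P(a,q_j)$ is strictly above the threshold for $a<q_{j+1}$ and strictly below it for $a>q_{j+1}$. These strict inequalities persist under small changes of $P$, and continuity of the knots follows by induction.

We now count the knots. Call the index $j$ \emph{full} if $q_{j+1}>0$. In that case $e_P(q_{j+1},q_j)$ equals the threshold. Since $e_P(a,a')\le(a'-a)/4$, there are finitely many full indices. Assign a full index $j$ to class $m\ge0$ if
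\[
4^ms^2\le s^2+D_P(q_j)<4^{m+1}s^2 .
\]
At most $\frac32+\log_2(1/s)$ classes are nonempty. Fix one of them and put $r:=2^{m+1}s$. Let $q$ be the smallest $q_j$ with $j$ in this class, and let $x$ attain the minimum in $D_P(q)$. For $z\ge q$ define $\omega(z):=r^2+\min\{|z-x|,z-q\}^2$. Then
\begin{equation}\label{eq:omega}
\bE[\omega(Z);Z>q]\le r^2+D_P(q)\le2r^2,\qquad\int_q^1\frac{\dif z}{\omega(z)}\le\frac\pi r+\frac\pi{2r}\le\frac5r .
\end{equation}

Among the cells $(q_{j+1},q_j)$ of the class, discard the one with right end $q$ and the one containing $x$, if there is one. Let $I=(a,a')$ be any remaining cell. On $I$, the function $\min\{|z-x|,z-q\}$ is a minimum of two affine functions. So for each $z\in I$ we have $\omega\le\omega(z)$ on at least one of $(a,z)$ and $(z,a')$. Consequently
\[
\frac{(z-a)(a'-z)}{a'-a}\le\min\{z-a,a'-z\}\le\omega(z)\int_I\frac1\omega .
\]
Integrating over $z\in I$ with respect to $P$ gives
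\[
\frac{\eta r^2}{16}\le e_P(a,a')\le\bE[\omega(Z);Z\in I]\int_I\frac1\omega .
\]
Take square roots, sum over the remaining cells, and use the Cauchy--Schwarz inequality with \eqref{eq:omega}. The number of these cells is at most $4\sqrt{10/(\eta r)}=4\sqrt5\,2^{-m/2}(\eta s)^{-1/2}$. We sum over $m$, and add the discarded cells and one final cell. The number of steps needed to reach $0$ is at most
\[
31(\eta s)^{-1/2}+4+2\log_2(1/s)\le38(\eta s)^{-1/2},
\]
where we used $\log_2(1/s)\le\frac32s^{-1/2}$. Thus $q_K=0$.

On $[a,a']$, the chord of $q\mapsto(z-q)_+$ lies above that function, by at most $(z-a)_+(a'-z)_+/(a'-a)$. Hence $0\le g_{\hat P}-g_P\le e_P(q_{j+1},q_j)$ on $[q_{j+1},q_j]$. Since $D_P$ is nonincreasing, \eqref{eq:sandwich} follows.
\end{proof}

\begin{lemma}\label{lem:onestep}
Let $f(z):=z+\frac\eta2z^2$. For every $v:\bX\to[0,1]$,
\[
f\circ\hat Sv\le S(f\circ v)+\eta/H .
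\]
\end{lemma}
\begin{proof}
Take laws $P_k$ on $[0,1]$, weights $\lambda_k$, and $\mu\in\cM$. Let $Z$ have law $M:=\sum_k\lambda_kP_k$, and put $\hat M:=\sum_k\lambda_k\hat P_k$. Let $\tilde Z:=q_M(\Xi U)$, where $\Xi\sim\mu$ and $U$ is an independent uniform variable on $(0,1)$. Since $f$ is increasing on $[0,1]$, \eqref{eq:avar} gives
\[
x:=\rho_\mu(M)=\bE\tilde Z,\qquad\rho_\mu(f(Z))=\bE f(\tilde Z)=f(x)+\frac\eta2\Var\tilde Z .
\]
Write $z_\xi:=q_M(\xi)$ for $\xi<1$, and $z_1:=0$. Using this $x$ in the definition of each $D_{P_k}$, we get
\[
\sum_k\lambda_kD_{P_k}(z_\xi)\le\bE\big[(Z-x)^2;Z>z_\xi\big]\le\int_0^\xi(q_M(u)-x)^2\,\dif u .
\]
Now bound $\avar_\xi(\hat M)$ by taking $q=z_\xi$ in \eqref{eq:avar}, and apply \eqref{eq:sandwich}. Since $Ls^2=1/H$,
\[
\rho_\mu(\hat M)\le x+\frac\eta4\Big(\frac1H+\Var\tilde Z\Big).
\]
As $0\le f'\le2$ on $[0,1]$, it follows that $f(\rho_\mu(\hat M))\le\rho_\mu(f(Z))+\eta/(2H)$. Taking the supremum over $\mu$,
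\begin{equation}\label{eq:f}
f(\rho(\hat M))\le\rho(f(Z))+\frac\eta{2H}.
\end{equation}
By convexity of $f$, for $c,y\in[0,1]$ we have $f((1-\gamma)c+\gamma y)\le(1-\gamma)c+\gamma f(y)+\eta/(2H)$. Insert this in \eqref{eq:f} with $P_k=P^v_{ik}$, and minimize over $\lambda$.
\end{proof}

For the lower bound we perturb densities. If $\psi$ is smooth with compact support, then adding the signed measure $\psi''(z)\dif z$ to a law preserves its mass and mean, and adds $\psi$ to its stop-loss transform. We denote this measure by $\psi''$.

Given an interval $I$, divide it into $n$ equal parts. By \emph{bumps on $I$} we mean smooth functions $B_1,\dots,B_n$ with values in $[0,1]$, where $B_j$ is supported in the $j$th part and equals $1$ at its centre. Rescaling one fixed function, we may assume $|B_j''|\le C_In^2$.

\begin{lemma}\label{lem:finite}
Let $\cM$ be a finite set of finitely supported measures, and suppose that $\rho\ne\rho_\mu$ for every $\mu\in\cM$. Then $\rho$ is not quasiconcave, and there is $c_1>0$ such that an $(n,c_1n^{-2})$-separated family exists for every $n$.
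\end{lemma}
\begin{proof}
\emph{Step 1: a tie.}
Let $\cQ$ be the convex set of $C^1$ functions on $[0,1]$ with strictly negative derivative, viewed as upper quantile functions. The finitely many sets $\{\rho_\mu=\rho\}$ are closed in $\cQ$ and cover it. The laws arising from $\cQ$ are $W_1$-dense, so none of these sets is all of $\cQ$. Since $\cQ$ is connected, two of them meet.

We thus find a law $M$ with a continuous positive density $p$ on a compact interval $J$, and distinct $\mu_1,\mu_2\in\cM$, such that
\[
\rho_1(M)=\rho_2(M)=\rho(M)=:t,\qquad\text{where }\rho_j:=\rho_{\mu_j}.
\]
At most one of the two measures is $\delta_1$, so we may assume that $\mu_1$ has an atom $\xi_0\in(0,1)$. Write $z_\xi:=q_M(\xi)$ for $\xi<1$, and $z_1:=\min J$.

\emph{Step 2: a segment through $M$.}
Let $u_j(z):=\int\xi^{-1}(z-z_\xi)_+\,\mu_j(\dif\xi)$. For $\xi<1$ the minimizer in \eqref{eq:avar} is unique at $M$. By the envelope theorem, the derivative of $\rho_j$ at $M$ along a zero-mass measure $\nu$ with bounded density on $J$ is $\int u_j\,\dif\nu$.

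The constant $1$ and the hinge functions with distinct $z_\xi$ are linearly independent on $J$, and two distinct probability measures are linearly independent. Hence so are $1,u_1,u_2$, and we can choose $\nu$ with $\int u_1\dif\nu>0>\int u_2\dif\nu$.

Add a small positive multiple of $\nu$ to $M$. Then condition the result on a compact interval $J'\subset\operatorname{int}J$ that is sufficiently close to $J$ and has $z_{\xi_0}$ in its interior. We obtain a law $P$ on $J'$, with density between $p/2$ and $3p/2$, such that
\[
\rho_1(P)>t,\qquad\rho_2(2M-P)>t .
\]
Since $M$ is the even mixture of these two laws, $\rho$ is not quasiconcave.

Let $M^\sigma$ be the translate of $M$ by $\sigma$, and put $R^\sigma:=2M^\sigma-P$ and $t_\sigma:=t+\sigma$. By continuity, there are $\sigma_0,\Delta>0$ such that for all $|\sigma|\le\sigma_0$:
\begin{itemize}
\item $R^\sigma$ is a law whose density is at least $p/4$ on $J'$;
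\item $\rho_1(P)\ge t_\sigma+2\Delta$ and $\rho_2(R^\sigma)\ge t_\sigma+2\Delta$;
\item the interval $I:=[z_{\xi_0}-\sigma_0,z_{\xi_0}+\sigma_0]$ lies in $J'$, and $z_\xi+\sigma\notin I$ for every atom $\xi\ne\xi_0$ of $\mu_1$ or $\mu_2$.
\end{itemize}
All these laws are supported in one interval, whose length we call $b$.

\emph{Step 3: the family.}
Take $n$ bumps on $I$. Put $a:=cn^{-2}$, $\psi_x:=a\sum_jx_jB_j$ and $P_x:=P+\psi_x''$. Here $c>0$ is independent of $n$, and is so small that $|\psi_x''|\le\frac14\min p$ and $La\le\Delta$.

Suppose $x_j-x'_j=2$. Choose $\sigma$ so that $z_{\xi_0}+\sigma$ is the centre of $B_j$, and let $R:=R^\sigma-\psi_{x'}''$. Then $P_x$, $P_{x'}$ and $R$ are laws. By (R3),
\[
\rho_1(P_x)\ge t_\sigma+\Delta,\qquad\rho_2(R)\ge t_\sigma+\Delta .
\]
The even mixture of $P_{x'}$ and $R$ is $M^\sigma$, so $V(P_{x'},R)\le t_\sigma$.

The even mixture $N$ of $P_x$ and $R$ has $g_N=g_{M^\sigma}+\psi$, where $\psi:=(\psi_x-\psi_{x'})/2$. For each atom $\xi$ of $\mu_1$ or $\mu_2$, the derivative $\psi'$ vanishes at $z_\xi+\sigma$. This point therefore still minimizes the convex function $q+g_N(q)/\xi$. The value of $\psi$ there is $a$ if $\xi=\xi_0$, and $0$ otherwise. With $a_1:=\mu_1(\{\xi_0\})a\le\Delta$, we get
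\[
\rho_1(N)\ge t_\sigma+a_1,\qquad\rho_2(N)\ge t_\sigma .
\]
By (R2), $\rho_1\ge t_\sigma+a_1$ on the segment from $N$ to $P_x$. At a point $(1-w)N+wR$ of the other half of the segment, (R2) gives both $\rho_2\ge t_\sigma+w\Delta$ and $\rho_1\ge t_\sigma+a_1-wb$. Therefore
\[
V(P_x,R)\ge t_\sigma+\frac{a_1\Delta}{\Delta+b}.
\]
An affine change of scale onto $[0,1]$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) The method of Section \ref{sec:impl} has size $2K\le76(LH)^{1/4}\eta^{-1/2}$. By Lemma \ref{lem:knots} and (R3), $\hat S$ maps $[0,1]^\bX$ continuously into itself. Brouwer's theorem gives a solution.

Let $(v,\pi)$ be any solution. Since $g_P\le g_{\hat P}$ on $\bR$, we have $S^\pi v\le\hat Sv=v$, and so $v^\pi\le v$. By Lemma \ref{lem:onestep},
\[
\max(f\circ v-v^*)\le\gamma\max(f\circ v-v^*)+\eta/H .
\]
Thus $v^\pi\le v\le f\circ v\le v^*+\eta$.

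For Algorithm \ref{algo}, the inequality $S^{\pi_n}v_n\le v_n$ holds for $n=0$. It is preserved by both branches of the update, because $v_{n+1}\le v_n$. Hence $v^{\pi_n}\le v_n$. Lemma \ref{lem:onestep} gives $f\circ v_{n+1}\le S(f\circ v_n)+\eta/H$, and $f\circ v_0\le\frac32$. So $v^{\pi_n}\le v^*+\eta+\frac32\gamma^n$.

(ii) If $\rho=\rho_\mu$, use (R2) and Theorem \ref{thm:dich}(i). Otherwise let $d=d^*(\gamma,\eta)$. Since $\eta<\frac1{32}$, Lemmas \ref{lem:finite} and \ref{lem:link} give
\[
\eta\ge\frac{c_1\gamma^2\sqrt H}{256(d+1)^2}.
\]
As $d+1\le2d$, the claim holds with $c_\cM=\sqrt{c_1}/32$.
\end{proof}

\section{Proof of Theorem \ref{thm:query}}
Let $\rho^\xi$ be the spectral risk measure indexed by $\xi\in[\frac1{12},\frac16]$ in \eqref{eq:Mcirc}. For $|h|\le\frac18$ and smooth $\psi$ supported in $(\frac34,1)$ with $|\psi''|\le1$, define the law
\[
N(h,\psi):=(\tfrac14+h)\delta_0+(\tfrac14-2h)\delta_{1/4}+(\tfrac14+h)\delta_{1/2}+(1+\psi''(z))\mathbf 1_{[3/4,1]}(z)\,\dif z .
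\]
It is affine in $(h,\psi)$, and its mean is always $\frac{13}{32}$.

\begin{lemma}\label{lem:N}
For $N=N(h,\psi)$ we have $\avar_{1/2}(N)=\frac{11}{16}+\frac12\min\{h,0\}$. Moreover $\rho^\xi(N)$ does not depend on $h$, and
\[
\rho^\xi(N)\le\frac{11}{16}+\frac{\kappa_\xi}{\xi}\psi(1-\xi),
\]
with equality if $\psi'(1-\xi)=0$. Here $\kappa_\xi/\xi\ge1$.
\end{lemma}
\begin{proof}
The continuous part has mass $\frac14$ and first moment $\frac7{32}$. The upper half of $N$ is completed by mass $\frac14$ taken from the atom at $\frac12$ and, if $h<0$, from the atom at $\frac14$. This gives the first formula.

For $\xi\le\frac16$, $\avar_\xi(N)$ depends only on the continuous part. On $[\frac34,1]$ we have $g_N(q)=\frac12(1-q)^2+\psi(q)$. Taking $q=1-\xi$ in \eqref{eq:avar} gives $\avar_\xi(N)\le1-\frac\xi2+\psi(1-\xi)/\xi$. This $q$ is optimal if $\psi'(1-\xi)=0$. It remains to note that $\frac{13}{32}+\kappa_\xi(\frac{19}{32}-\frac\xi2)=\frac{11}{16}$.
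\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:query}]
Take $n$ bumps on $I=[\frac56,\frac{11}{12}]$, and a fixed smooth function $\chi$ supported in $(\frac34,1)$ that equals $1$ on $I$. Put $a:=cn^{-2}$. We choose the absolute constant $c\le\frac1{128}$ so small that every $\psi$ below satisfies $|\psi''|\le1$.

(i) Let $\bA=\{1,\dots,n\}$. For $E\subseteq\bA$ with $|E|\ge n/2$, consider the problem
\[
P^E_k:=N\Big(\tfrac18\big(\tfrac34-\mathbf 1_E(k)\big),\ a\big(B_k-\tfrac4n\chi\big)\Big),\qquad k\in\bA .
\]
By Lemma \ref{lem:N}, its $Q$-function is
\[
Q_E(\lambda)=\max\Big\{\tfrac{11}{16}-\tfrac1{16}\big(\lambda(E)-\tfrac34\big)_+,\ F(\lambda)\Big\},
\]
where $F(\lambda):=\sup_\xi\rho^\xi(\sum_k\lambda_kP^E_k)$ does not depend on $E$. If $\lambda_k\ge4/n$ for some $k$, then taking $1-\xi$ at the centre of $B_k$ shows that $F(\lambda)\ge\frac{11}{16}$. Hence $Q_E$ coincides with $Q_0:=\max\{\frac{11}{16},F\}$ outside the closed set
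\[
U_E:=\big\{\lambda:\ \max_k\lambda_k\le4/n,\ \lambda(E)\ge\tfrac34\big\}.
\]
For the uniform law on $E$, the mixture has $\psi\le-2a/n$ on $I$, so its risk is at most $\frac{11}{16}-2cn^{-3}$. Every $\lambda\notin U_E$ therefore has regret at least $2cn^{-3}$.

Draw $E$ uniformly among the subsets of size at least $n/2$, which make up at least half of all subsets. If $\max_k\lambda_k\le4/n$, then $\sum_k\lambda_k^2\le4/n$. By Hoeffding's inequality, any fixed $\lambda$ lies in $U_E$ with probability at most $2e^{-n/32}$.

Fix the random seed of the algorithm and answer its queries according to $Q_0$. This determines at most $K$ query points and one output, none of which depends on $E$. If all of them avoid $U_E$, the run on $Q_E$ is identical and fails. The average success probability is thus at most $2(K+1)e^{-n/32}$, which gives the bound on $K$.

For the upper bound, interpolate each $g_{P_k}$ linearly on $\bG_m$. The error lies in $[0,\frac1{4m}]$. By (R3), a minimizer for the interpolated laws has regret at most $L/(4m)$. So $m=O(n^3)$ values per action suffice.

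(ii) For $x,x'\in\{-1,1\}^n$, let
\[
P_1:=N\Big(0,a\sum_jx_jB_j\Big),\qquad P_2:=N\Big(0,a\sum_jx'_jB_j\Big),\qquad P_3:=\delta_{11/16+a/2}.
\]
If the sets $\{j:x_j=1\}$ and $\{j:x'_j=1\}$ are disjoint, the even mixture of $P_1$ and $P_2$ has $\psi\le0$, so $V(P_1,P_2)\le\frac{11}{16}$. If they share an element $j$, every mixture has $\psi=a$ and $\psi'=0$ at the centre of $B_j$, so $V(P_1,P_2)\ge\frac{11}{16}+a$.

By \eqref{eq:safe}, a randomized action with regret less than $a/4$ has $\lambda_3<\frac12$ in the first case and $\lambda_3>\frac12$ in the second. The protocol therefore decides whether two subsets of $\{1,\dots,n\}$ are disjoint. Any randomized protocol that does so with error at most $\frac13$ exchanges $\Omega(n)$ bits \cite{KS}. Taking $n=\lfloor\sqrt{c/(8\eps)}\rfloor$ completes the proof.
\end{proof}

\end{document}
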